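# On a direct proof of the linear programming reduction for robust model-predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allwright and Papavasiliou studied the minimization of the worst-case infinity norm of the tracking error, under bounds on controls and outputs, for a finite impulse response that depends linearly on $q$ parameters lying in a box. They showed that this problem is equivalent to a linear program whose size grows linearly with $q$. Here their equivalence is proved by one estimate and one substitution, without evaluating the inner maximum or introducing any intermediate optimization problem. The same argument also justifies the larger linear program of Campo and Morari.

*Keywords:* Model predictive control; min–max problems; interval uncertainty; linear programming.

## 1. Introduction

A robust model-predictive controller solves a min–max problem at every sampling instant. For an uncertain impulse response and an infinity-norm cost, Campo and Morari [1] turned that problem into a linear program by listing the extreme points of the uncertainty set. Allwright and Papavasiliou [2] found a much smaller program for the case in which the set is a box. Their proof evaluates the inner maximum, perturbs the cost and the feasible set by slack variables, compares the perturbed problems and finally changes variables.

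A shorter route is now standard in robust optimization, a subject going back to Soyster [3]. The worst case of each uncertain inequality is first expressed by absolute values, and these are then linearized; see [4, Section 1.3] or, for a recent account, [5, Appendix A.1]. Duality can be used instead [6, Section 2.2]. The control problem is treated as a robust linear program in [7]. Closely related reductions for interval linear systems are due to Oettli and Prager [8] and Rohn [9].

The problem is stated in Section 2, and the result of [2] is proved in Section 3 without appeal to any of these works. The proof rests on one observation: for suitable values of the auxiliary variables, the constraints of the small program are constraints of the large one, taken for each output at two opposite corners of the box. The choice of a corner by signs is classical [4, 8], and the program belongs to [2]. The contribution here is the shorter argument, which is compared with the earlier ones in Section 4.

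## 2. The min–max problem and its corner formulation

Write $\langle n\rangle=\{1,\dots,n\}$. At time $k$ the past controls are known, and the vector $u=(u^k,\dots,u^{k+M-1})\in R^{mM}$ is to be chosen. The predicted outputs are

$$
y^{k+l}=\sum_{i=1}^{N}\sum_{j=1}^{q}\xi_jH^i_j\,u^{k+l-i}\in R^r,\qquad l\in\langle M\rangle, \tag{2.1}
$$

where the matrices $H^i_j\in R^{r\times m}$ are given. The parameter $\xi$ lies in the box

$$
\Xi=\{\xi\in R^q:\ \xi^L\le\xi\le\xi^U\},
$$

where $\xi^L\le\xi^U$, with equality allowed in any component. A *corner* of $\Xi$ is a point with $\xi_j\in\{\xi_j^L,\xi_j^U\}$ for every $j$.

Let $y(u,\xi)\in R^{rM}$ be the stacked outputs, with $y_{lp}$ denoting component $p$ of $y^{k+l}$. The desired output $s$ and the output bounds $y^L,y^U$ are indexed in the same way. Problems are labelled as in [2]. The min–max problem is

$$
\begin{aligned}
\text{(P1)}\qquad &\min_u\ J(u),\qquad J(u):=\max_{\xi\in\Xi}\|y(u,\xi)-s\|_\infty,\\
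&\text{subject to}\quad u^L\le u\le u^U,\qquad y^L\le y(u,\xi)\le y^U\quad\forall\xi\in\Xi .
\end{aligned}
$$

For $\theta\in R$, consider the inequalities

$$
y^L_{lp}\le y_{lp}(u,\xi)\le y^U_{lp},\qquad -\theta\le y_{lp}(u,\xi)-s_{lp}\le\theta,\qquad \forall l\in\langle M\rangle,\ \forall p\in\langle r\rangle. \tag{2.2}
$$

By definition, a control with $u^L\le u\le u^U$ satisfies (2.2) for every $\xi\in\Xi$ exactly when it is feasible for P1 and $J(u)\le\theta$.

Retaining only the corners gives the linear program of Campo–Morari type:

$$
\text{(P3)}\qquad \min_{u,\theta}\ \theta\quad\text{subject to}\quad u^L\le u\le u^U\ \text{ and (2.2) at every corner of }\Xi .
$$

Apart from the control bounds, it lists $2^{q+2}rM$ inequalities. Its equivalence to P1 is not assumed, and will follow from the next section.

## 3. Equivalence of the min–max problem and the smaller linear program

Put $\eta=\frac12(\xi^U+\xi^L)$ and $\Delta=\frac12(\xi^U-\xi^L)\ge0$, so that $\Xi$ is described by $|\xi_j-\eta_j|\le\Delta_j$ for $j\in\langle q\rangle$. Then (2.1) reads

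$$
y_{lp}(u,\xi)=\alpha_{lp}+\sum_{j=1}^q\beta_{jlp}\,(\xi_j-\eta_j), \tag{3.1}
$$

where

$$
\alpha_{lp}:=y_{lp}(u,\eta),\qquad \beta_{jlp}:=\sum_{i=1}^N\bigl(H^i_ju^{k+l-i}\bigr)_p
$$

are affine functions of $u$.

The program of [2] has auxiliary real variables $\Phi_{lp}$ and $\Psi_{jlp}$. With the abbreviation $w_{lp}:=\sum_{j=1}^q\Psi_{jlp}\Delta_j$, its constraints for each pair $(l,p)$ are

$$
-\Psi_{jlp}\le\beta_{jlp}\le\Psi_{jlp}\qquad\forall j\in\langle q\rangle, \tag{3.2}
$$

$$
y^L_{lp}\le\alpha_{lp}-w_{lp},\qquad \alpha_{lp}+w_{lp}\le y^U_{lp}, \tag{3.3}
$$

$$
-\Phi_{lp}\le\alpha_{lp}-s_{lp}\le\Phi_{lp}, \tag{3.4}
$$

$$
\Phi_{lp}+w_{lp}\le\theta. \tag{3.5}
$$

It will be shown that, *for every $u$ and $\theta$, the following statements are equivalent:*

* (a) *some $\Phi,\Psi$ satisfy (3.2)–(3.5);*
* (b) *(2.2) holds at every point of $\Xi$;*
* (c) *(2.2) holds at every corner of $\Xi$.*

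Each statement consists of a separate condition for each pair $(l,p)$, and no auxiliary variable is shared between pairs. It is therefore enough to treat one pair, whose subscripts are dropped.

*(a) implies (b).* For $\xi\in\Xi$, (3.1) and (3.2) give

$$
|y(u,\xi)-\alpha|\le\sum_{j=1}^q\Psi_j\Delta_j=w .
$$

Hence $y^L\le y(u,\xi)\le y^U$ by (3.3), and $|y(u,\xi)-s|\le w+\Phi\le\theta$ by (3.4) and (3.5).

*(b) implies (c).* The corners belong to $\Xi$.

*(c) implies (a).* Choose signs $\sigma_j\in\{-1,1\}$ with $\sigma_j\beta_j\ge0$, and set

$$
\Psi_j:=\sigma_j\beta_j,\qquad \Phi:=\theta-w. \tag{3.6}
$$

Then (3.2) and (3.5) hold. By (3.1), the outputs at the two opposite corners $\xi^\pm$, defined by $\xi^\pm_j=\eta_j\pm\sigma_j\Delta_j$, are $\alpha\pm w$. The lower inequalities of (2.2) at $\xi^-$ and the upper ones at $\xi^+$ are therefore

$$
y^L\le\alpha-w,\qquad \alpha+w\le y^U,\qquad -\theta\le\alpha-w-s,\qquad \alpha+w-s\le\theta .
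$$

The first two are (3.3). Since $\Phi=\theta-w$, the last two are (3.4). This closes the cycle.

The linear program of [2] is

$$
\text{(P5)}\qquad \min_{u,\theta,\Phi,\Psi}\ \theta\quad\text{subject to}\quad u^L\le u\le u^U\ \text{ and (3.2)–(3.5) for all }(l,p).
$$

By the equivalence just proved, P3 and P5 admit the same pairs $(u,\theta)$, namely those for which $u$ is feasible for P1 and $\theta\ge J(u)$. Minimizing $\theta$ over these pairs gives the result.

**Theorem** (Allwright and Papavasiliou; Campo and Morari for P3). *For the model (2.1) and the box $\Xi$, problems P1, P3 and P5 have the same feasible controls. When they are feasible, they have the same optimal value and the same minimizing controls. Apart from the $2mM$ control bounds, P5 has $(2q+5)rM$ constraints.* ∎

## 4. Concluding remarks

The shortest earlier argument known to the author is the standard one of [4, 5], applied to (2.2). Like the proof in [2], it passes through a nonlinear system containing $\sum_j|\beta_j|\Delta_j$. It therefore establishes two equivalences, each in both directions: one between P1 and that system, by solving the inner maximization, and one between that system and its linearization. In Section 3 the intermediate system is absent, and two nontrivial implications take the place of those four. The choice $\Phi=\theta-w$ also makes a separate linearization of $|\alpha-s|$ unnecessary. Finally, P3 lies on the cycle, so the extreme-point argument used for it in [2] is not needed.

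The tools, namely the triangle inequality and a choice of signs, are the same as in the standard argument. That argument is already short, so the saving over it is smaller than the saving over [2], and it lies in the number of steps.

The proof also shows that the variables $\Phi_{lp}$ can be omitted. By (3.6), no pair $(u,\theta)$ is lost if $\Phi_{lp}$ is replaced throughout by $\theta-w_{lp}$, and (3.5) then holds identically. This leaves an equivalent program with $rM$ fewer variables and $(2q+4)rM$ constraints besides the control bounds. It is the program that the standard route gives when the four inequalities for each output share their auxiliary variables.
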